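\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\lev}{\operatorname{level}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Lower bounds for the sum-of-squares hierarchy\\ for pairwise functions over roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonnegative functions of $n$ complex $m$'th roots of unity that are \emph{pairwise}, i.e., sums of terms in two variables each. Al-Sulami, Fawzi and Sun proved that these functions have sum-of-squares certificates at level $\lfloor n/2\rfloor+1$ of a hierarchy graded by signatures, and asked whether this is tight. Transferring the binary lower bounds gives only a level of order $n/m$. We show that some pairwise functions need level $n/2^{O(\log^* n)}$ whenever $m\le 2^{n^{1/5}}$, and level $\Omega(n/\log m)$ for every $m$. For integer values at most $2^{\beta n}$, with $0<\beta\le 1/4$, we find the worst-case level: it is $(1+o(1))\beta n/(2\log_2 m)$ as $n\to\infty$ and then $m\to\infty$. For matrix-valued pairwise functions we prove that $\lfloor n/2\rfloor+1$ is exactly optimal for all $m$ and $n$. Our scalar lower bounds concern general pairwise functions, not the subclass of Hermitian quadratic forms.
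\end{abstract}

\section{Introduction}

Every nonnegative quadratic form on $\{-1,1\}^n$ is a sum of squares of polynomials of degree $\lceil n/2\rceil$ \cite{FSP}, and no smaller degree suffices \cite{Grigoriev,Laurent}. The level at which the sum-of-squares hierarchy solves binary quadratic optimization is therefore known exactly.

This paper studies the same question over $B_m=\{z\in\CC:z^m=1\}$, $m\ge2$. The optimization problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{min } & f(z)=\sum_{i,j} f_{ij}(z_i,z_j)\\
\text{s.t. } & z\in B_m^n.
\end{aligned}
\end{equation}
We call a function \emph{$d$-local} if it is a sum of functions of at most $d$ variables each, and \emph{pairwise} if $d=2$. Pairwise functions include the Hermitian forms $z^*Qz$ and the energies of all $m$-state spin models with two-body interactions. Al-Sulami, Fawzi and Sun \cite{AFS} introduced the following hierarchy for \eqref{eq:problem}.

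\begin{definition}
For $\alpha\in\ZZ_m^n$ let $n_j(\alpha)=|\{i:\alpha_i=j\}|$. Let $\cM(k)$ be the set of monomials $z^\alpha$ with $n_j(\alpha)\le k$ for $j=1,\dots,m-1$, and let $V_k$ be its span. For $f\ge0$ on $B_m^n$, $\lev(f)$ is the least $k$ such that $f=\sum_j|g_j|^2$ with all $g_j\in V_k$.
\end{definition}

These sums of squares form a closed cone, so the $k$'th relaxation of \eqref{eq:problem} is exact if and only if $\lev(f-\min f)\le k$. It is proved in \cite[Theorem 4]{AFS} that
\begin{equation}\label{eq:AFS}
\lev(f)\le\lfloor n/2\rfloor+1\qquad\text{for every nonnegative pairwise } f,
\end{equation}
and the authors ask whether this is tight for $m\ge3$.

There is a good reason to expect a much better bound. A typical monomial has $n_j(\alpha)\approx n/m$, and by a union bound the fraction of monomials outside $\cM(k-1)$ is at most
\begin{equation}\label{eq:missing}
m\binom nk m^{-k}\le m\Big(\frac{\mathrm{e}n}{km}\Big)^k .
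\end{equation}
Thus, for fixed $m$, level $3n/m$ already allows all but an exponentially small fraction of the monomials. We show that the remaining ones cannot be dispensed with.

\subsection{Contributions}

\paragraph{A lower bound independent of $m$}
Our main result is that \eqref{eq:AFS} is optimal up to a factor $2^{O(\log^*n)}$, even when $m$ is far larger than $n$. This factor grows more slowly than any fixed iterate of the logarithm.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ such that, for all sufficiently large $n$ and all $2\le m\le 2^{n^{1/5}}$:
\begin{enumerate}
\item[(a)] some nonnegative pairwise $f$ on $B_m^n$ has $\lev(f)\ge n/2^{C_0\log^*n}$;
\item[(b)] some nonnegative $4$-local $f$ on $B_m^n$ has $\lev(f)\ge c_0n$.
\end{enumerate}
\end{theorem}

Our functions are lifted from polynomials $\phi\ge0$ on $\{0,1\}^n$. A certificate at level $k$ yields a polynomial $u$ of degree $k$ and of controlled size, which vanishes on the zeros of $\phi$ and satisfies $u(0)=\sqrt{\phi(0)}$. We arrange that $\phi(0)=\eta$ is tiny, and that the zeros of $\phi$ force $u$ to vanish at a non-Boolean ``point'' at distance $\eta$ from the origin. Then $u(0)$ is of order $\eta$ and not $\sqrt\eta$, a contradiction. The difficulty is that $\eta$ must be smaller than $m^{-2k}$, which can be far below $2^{-n}$, while $\phi$ has to remain quadratic and nonnegative.

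\paragraph{The level for integer-valued functions}
The functions of Theorem~\ref{thm:main} take values of very different magnitudes. Our second result shows that this is unavoidable and gives the exchange rate. Let $\kappa(n,m,H)$ be the largest level of a pairwise function $f:B_m^n\to\{0,1,\dots,H\}$.

\begin{theorem}\label{thm:height}
Let $n\ge3$, $m\ge2$ and $H\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $n^4\le H\le2^{n/4}$, then
$\displaystyle \kappa(n,m,H)>\min\Big\{\frac{n-1}{100},\ \frac{\log(\sqrt H/(2n))}{\log m}\Big\}$.
\item[(b)] If $k\ge1$ is an integer with $\big(\frac{km}{\mathrm{e}n}\big)^k\ge16m\sqrt H$, then $\kappa(n,m,H)\le k+1$.
\end{enumerate}
In particular, for fixed $0<\beta\le1/4$, the lower and upper limits of $\kappa(n,m,\lfloor2^{\beta n}\rfloor)/n$ as $n\to\infty$ are both $(1+o(1))\,\beta/(2\log m)$ as $m\to\infty$.
\end{theorem}

Part (a) gives pairwise functions of level $\Omega(n/\log m)$ for every $m$. This is stronger than Theorem~\ref{thm:main}(a) when $m$ is fixed.

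\paragraph{Exact tightness for matrix-valued functions}
If $F$ takes positive semidefinite values, let $\lev(F)$ be the least $k$ such that $F=G^*G$ for a rectangular matrix $G$ with entries in $V_k$. In this setting the question of \cite{AFS} has an exact answer.

\begin{theorem}\label{thm:matrix}
Let $n,m\ge2$.
\begin{enumerate}
\item[(a)] Every positive semidefinite $F$ on $B_m^n$ with pairwise entries has $\lev(F)\le\lfloor n/2\rfloor+1$. Equality holds for some $F$ of size $\lceil n/2\rceil\times\lceil n/2\rceil$.
\item[(b)] Some positive semidefinite $F(z)=\sum_{i,j}Q_{ij}\bar z_iz_j$, with matrix coefficients of size at most $m^{n-1}$, has $\lev(F)\ge\lfloor(n-1)/2\rfloor$.
\end{enumerate}
\end{theorem}

So an argument that also applies to matrix coefficients, as chordal covers do, cannot improve \eqref{eq:AFS} at all. For Hermitian forms it can save at most two levels.

\subsection{Related work}

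For $m=2$, the results of \cite{FSP,Grigoriev,Laurent} were extended to higher degree in \cite{STKI,KLM}. Slot and Laurent \cite{SL} bound the error of the hierarchy on the $q$-ary cube. Bonacina, Galesi and Lauria \cite{BGL} prove lower bounds in the ordinary degree for vanishing sums of roots of unity. For the grading $\cM(k)$ we know of no earlier lower bound beyond order $n/m$. That order follows from the binary case: a monomial of $\cM(k)$ involves at most $(m-1)k$ variables, so restricting each variable to two values gives $k\ge n/(2(m-1))$.

Our proofs borrow several ideas. Sums of bits were used to imitate real variables by Raghavendra and Weitz \cite{RW}, who built on \cite{ODonnell} to bound from below the coefficients of constrained sum-of-squares proofs. Lemma~\ref{lem:block} adapts Sherstov's construction of hard halfspaces \cite{Sherstov13,Sherstov21}; we use signed measures in order to single out one point of the cube. The triangle inequality behind Lemmas~\ref{lem:fold} and~\ref{lem:vector} is the balance condition of \cite{GPW}. Lemma~\ref{lem:positive} is a weighted version of the coherence argument of Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW}. Section~\ref{sec:main} uses two devices from secret sharing, namely Chinese remainders \cite{AB} and the packing of many secrets into one polynomial \cite{FY}. The induction in Lemma~\ref{lem:glue} is modelled on the majority argument of Baker and Pixley \cite{BP}.

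\subsection{Paper organization}

Section~\ref{sec:prelim} reduces the problem to the Boolean cube and describes how we encode integers. Theorem~\ref{thm:height} is proved in Section~\ref{sec:height}, where the lower bound method appears in its simplest form. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Section~\ref{sec:matrix} proves Theorem~\ref{thm:matrix}. Open problems are collected in Section~\ref{sec:conclusions}.

\subsection{Notations}

Logarithms are in base two, and $\log^*n$ is the number of times $\log$ must be applied to bring $n$ to at most $1$. We write $\NN=\{0,1,\dots\}$ and $\mathbf 1=(1,\dots,1)$. A polynomial on $\{0,1\}^n$ is written $u=\sum_Su_Sx^S$ with $x^S=\prod_{i\in S}x_i$, and $|x|=\sum_ix_i$. A \emph{measure} is always finitely supported and need not be positive. We write $\mu(F)$ for the integral of $F$, and $\delta_0$ for the unit mass at the origin. Implied constants are absolute.

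\section{Preliminaries}\label{sec:prelim}

\subsection{Reduction to the Boolean cube}

For $z\in B_m^n$ let $[z]\in\{0,1\}^n$ be the indicator vector of $\{i:z_i\ne1\}$. The \emph{lift} of a function $\phi$ on $\{0,1\}^n$ is $f(z)=\phi([z])$. It is $d$-local if $\phi$ has degree $d$. Adding unused variables does not change the level, since setting a variable to $1$ maps $V_k$ into $V_k$.

\begin{lemma}\label{lem:fold}
If the lift of $\phi\ge0$ has level at most $k$, then there is a polynomial $u$ of degree at most $k$ with
\[
u(0)=\sqrt{\phi(0)},\qquad |u(x)|\le(m-1)^{|x|}\sqrt{\phi(x)}\quad\text{for all }x\in\{0,1\}^n .
\]
\end{lemma}

\begin{proof}
Write the lift as $f=\sum_j|g_j|^2$. For a suitable unit vector $(c_j)$, the function $g=\sum_jc_jg_j\in V_k$ satisfies $g(\mathbf 1)=\sqrt{\phi(0)}$, and $|g|^2\le f$ by Cauchy--Schwarz. Put
\[
u(x)=(-1)^{|x|}\sum_{z:\,[z]=x}\bar z_1\cdots\bar z_n\,g(z).
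\]
The sum has $(m-1)^{|x|}$ terms, which gives the two stated properties. Now $-\sum_{\zeta\in B_m\setminus\{1\}}\zeta^{\alpha_i-1}$ equals $1-m$ if $\alpha_i=1$ and equals $1$ otherwise. So the map $g\mapsto u$ sends $z^\alpha$ to $\prod_{i:\alpha_i=1}(1-mx_i)$, which has degree $n_1(\alpha)\le k$.
\end{proof}

\subsection{Encoding an integer by bits}

Call a set $Z$ \emph{determining} for a finite-dimensional space of functions if no nonzero function of the space vanishes on all of $Z$. By linear algebra, every linear functional on the space is then given by a measure on $Z$.

\begin{lemma}\label{lem:block}
Let $R\ge2$ and $s\ge4\log R$ be integers. There is $w\in\{1,\dots,R\}^s$ such that the linear form
\[
\lambda(x,\tilde x)=R|\tilde x|-w\cdot x,\qquad x,\tilde x\in\{0,1\}^s,
\]
has the following property. For each integer $y$ with $|y|<R$ there is a measure $\mu_y$ on $\{\lambda=y\}$, with $\mu_0=\delta_0$, such that whenever $|S|+|S'|\le s/50$,
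\begin{equation}\label{eq:moments}
\mu_y(x^S\tilde x^{S'})=\begin{cases}\binom{y/R}{|S'|}\big/\binom{s}{|S'|}&\text{if }S=\emptyset,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
We first choose $w$ so that every class $Z_r=\{x:w\cdot x\equiv r \pmod R\}$ is determining for polynomials of degree at most $s/50$. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and
\[
\Delta_{r,S}=\sum_{x\in Z_r}\chi_S(x)-\frac1R\sum_{x\in\{0,1\}^s}\chi_S(x),\qquad |S|\le s/25 .
\]
The number $W$ of such sets $S$ is less than $2^{s/4}$, because the binary entropy of $1/25$ is below $1/4$. If $w$ is uniformly random, then $w\cdot(x-x')$ is uniform modulo $R$ for $x\ne x'$. Hence
\[
\mathbb E\sum_r\Delta_{r,S}^2=\sum_{x,x'}\chi_S(x)\chi_S(x')\Big(\Pr[w\cdot x\equiv w\cdot x']-\frac1R\Big)\le2^s .
\]
Fix $w$ with $\sum_{r,S}\Delta_{r,S}^2\le W2^s$. Then $\sum_S|\Delta_{r,S}|\le W2^{s/2}<2^s/R$ for every $r$. If $v\neq0$ has degree at most $s/50$, then $|v|^2=\sum_{|S|\le s/25}c_S\chi_S$ with $|c_S|\le c_\emptyset$. Therefore
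\[
\sum_{x\in Z_r}|v(x)|^2\ge c_\emptyset\Big(\frac{2^s}R-\sum_S|\Delta_{r,S}|\Big)>0,
\]
and $Z_r$ is determining.

Given $y$, take a measure on $Z_{-y}$ that gives evaluation at $x=0$ in degree at most $s/50$; for $y=0$ take $\delta_0$. For $x\in Z_{-y}$, the number $j(x)=(y+w\cdot x)/R$ is an integer in $[0,s]$. Define $\mu_y$ by letting $\tilde x$, given $x$, be uniform among the vectors of weight $j(x)$. Integrating $x^S\tilde x^{S'}$ over $\tilde x$ gives $x^S\binom{j(x)}{|S'|}/\binom s{|S'|}$. This polynomial in $x$ has degree at most $s/50$, and its value at $x=0$ is \eqref{eq:moments}.
\end{proof}

An \emph{integer block of order $k$} is the form $\lambda$ for $R=2^k+1$ and $s=50k$, on its own set of $100k$ bits. Its coefficients are $2^{O(k)}$. For $|y|\le2^k$, the $\mu_y$-integral of a monomial of degree $d\le k$ is a polynomial in $y$ of degree at most $d$. By \eqref{eq:moments}, this \emph{moment polynomial} has modulus at most $1$ on the complex unit disc.

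\section{The level for integer-valued functions}\label{sec:height}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:height}(a)]
Let $s=\lfloor n/2\rfloor$ and $R=\lfloor\sqrt H/n\rfloor$. Then $R\ge3$ and $4\log R\le s$. With $\lambda$ from Lemma~\ref{lem:block}, put
\[
\phi=(\lambda+1)(\lambda+2).
\]
Its values are nonnegative integers bounded by $(sR+2)^2\le H$. Let $k$ be the level of its lift. It suffices to show that $k\le s/50$ implies $R<m^k$.

Take $u$ from Lemma~\ref{lem:fold}. By \eqref{eq:moments} we have $\mu_y(u)=U(y/R)$, where $U$ is the polynomial of degree at most $k$ whose value at $i\in\{0,\dots,s\}$ is the average of $u(0,\tilde x)$ over $|\tilde x|=i$. Since $u$ vanishes where $\lambda\in\{-1,-2\}$, we can write
\[
U(\xi)=(R\xi+1)(R\xi+2)\,v(\xi),\qquad \deg v\le k-2 .
\]
Here $v(0)=1/\sqrt2$. For $1\le i\le s$ we have $|U(i)|\le(m-1)^i\sqrt{(Ri+1)(Ri+2)}$, so $|v(i)|\le(m-1)^i/R$. The finite difference of $v$ of order $k-1$ is zero, and therefore
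\[
\frac1{\sqrt2}\le\sum_{i=1}^{k-1}\binom{k-1}i|v(i)|<\frac{m^{k-1}}R .
\]
Thus $R<m^k$.
\end{proof}

\subsection{The upper bound}

The next lemma allows a ratio of order $\delta^{-2}$ between the extreme values of a function. The exponent $2$ is what makes the two parts of Theorem~\ref{thm:height} match.

\begin{lemma}\label{lem:positive}
Let $V$ be spanned by all but a fraction $\delta$ of the monomials, and let $h:B_m^n\to[1/\Theta,\Theta]$ with $16\delta\Theta\le1$. Then $h=\sum_j|g_j|^2$ with all $g_j\in V$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $\ell^2(B_m^n)$ onto $(1+h)^{-1/2}V$. Then $I-P$ projects onto $(1+h)^{1/2}V^\perp$. By Cauchy--Schwarz and Parseval, each $p\in V^\perp$ satisfies $|p(z)|^2\le\delta\sum_w|p(w)|^2$. Hence
\[
\pi_z:=1-P_{zz}=\sup_{p\in V^\perp\setminus\{0\}}\frac{(1+h(z))|p(z)|^2}{\sum_w(1+h(w))|p(w)|^2}\le\delta(1+h(z)).
\]
Put $b_z=h(z)/(1+h(z))$. As $(1+h)^2/h\le4\Theta$, we obtain $\pi_z\le b_z/4\le1/4$. Also $\sum_{w\ne z}|P_{zw}|^2=\pi_z(1-\pi_z)\le b_z/4$. So the map
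\[
(c_z)_z\longmapsto\Big((1-\pi_z)^{-2}\Big(b_z-\sum_{w\ne z}|P_{zw}|^2c_w\Big)\Big)_z
\]
sends the cube $[0,4]^{B_m^n}$ into itself, and it has a fixed point. At that point $\sum_wc_w|P_{zw}|^2=b_z$ for all $z$. The functions $g_w(z)=\sqrt{c_w(1+h(z))}\,P_{zw}$ lie in $V$ and satisfy $\sum_w|g_w|^2=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}(b) and of the asymptotic statement]
By \eqref{eq:missing}, Lemma~\ref{lem:positive} applies to $V=V_{k-1}$, $\Theta=\sqrt H$ and $h=\sqrt H/\max\{f,1\}$. Then $f=H^{-1/2}f^2h=H^{-1/2}\sum_j|fg_j|^2$, and $fg_j\in V_{k+1}$ because $f$ is pairwise.

Now let $H=\lfloor2^{\beta n}\rfloor$. By (a), the lower limit is at least $\beta/(2\log m)$ once $m$ is large. By (b), the upper limit is at most any $\gamma>0$ with $\gamma\log(\gamma m/\mathrm{e})>\beta/2$. For each $\varepsilon>0$ and large $m$, this holds for $\gamma=(1+\varepsilon)\beta/(2\log m)$.
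\end{proof}

\section{A lower bound independent of $m$}\label{sec:main}

In Section~\ref{sec:height} the polynomial $U$ had a zero at distance $2^{-\Theta(n)}$ from the origin. To get much closer we place the zeros of $\phi$ along an algebraic curve of high degree. The equations of the curve involve products. We first show how to impose one product by linear equations, whose squares can then serve as a quadratic penalty. We then prove a lemma that lets many products share the same bits.

\subsection{Multiplying two integers}

Sans-serif letters denote linear forms in the bits, and italic letters denote their values.

\begin{definition}
A \emph{multiplier of order $k$} consists of a vector of bits $x$, a system of homogeneous linear equations in $x$, and three linear forms $\sa,\sbb,\scc$, all with integer coefficients, such that:
\begin{enumerate}
\item[(M1)] every $0/1$ solution satisfies $\scc=\sa\sbb$;
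\item[(M2)] for integers $|a|,|b|\le2^k$ there is a measure $\mu_{a,b}$ on the $0/1$ solutions with $\sa=a$ and $\sbb=b$. We require that $\mu_{0,0}=\delta_0$, and that for each $|S|\le k$ there is a \emph{moment polynomial} $P_S$, of degree at most $|S|$ in each variable, with $\mu_{a,b}(x^S)=P_S(a,b)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:mult}
For every $k\ge1$ there is a multiplier of order $k$ with $O(k)\,2^{O(\log^*k)}$ bits and equations, and with coefficients of size $2^{O(k)}$. For large $k$ it also satisfies $|P_S(a,b)|\le1$ for all complex $|a|,|b|\le1$.
\end{proposition}

The construction checks the product modulo many small primes. The next lemma says that a few of the residues reveal nothing.

\begin{lemma}\label{lem:crt}
Let $k\ge2$, let $p_1,\dots,p_G$ be distinct primes in $(k,k^2)$, and let $N$ be a power of two. For each $a\in\ZZ$ there is a measure $\tau_a$, with $\tau_0=\delta_0$, on integer tuples $(A,a_1,\dots,a_G)$ satisfying
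\[
A\in a+N\{0,\dots,4^k-1\},\qquad a_g\equiv A\pmod{p_g},\qquad 0\le a_g\le k^4,
\]
with the following property. If $h$ is any function of at most $k/(4\log k)$ of the $a_g$, and $\Phi$ is a polynomial of degree at most $k$ in each of $A,a_1,\dots,a_G$, then $\tau_a(h\Phi)=h(0)\Phi(0)$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the span of the functions $A\mapsto A^i\zeta^A$, where $0\le i\le k$ and $\zeta$ is a root of unity of odd order at most $2^{k/2}$. There are at most $(k+1)2^k\le4^k$ such functions. Suppose that $F=\sum_\zeta F_\zeta(A)\zeta^A\in\mathcal Q$ vanishes at $a+Nr$ for $0\le r<4^k$. The sequence $F(a+Nr)$ satisfies a linear recurrence of order at most $4^k$, so it vanishes for all $r\in\NN$. The numbers $\zeta^N$ are distinct, since the orders are odd. Hence all the polynomials $F_\zeta$ are zero, and the progression is determining for $\mathcal Q$. Choose a measure on it that gives evaluation at $A=0$ on $\mathcal Q$; for $a=0$ choose $\delta_0$.

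Given $A$, let each $a_g$ independently range over the $k+1$ smallest nonnegative integers congruent to $A$ modulo $p_g$. Use the Lagrange weights that give evaluation at $0$ in degree at most $k$. For $A=0$ these weights are $\delta_0$. This defines $\tau_a$.

We may assume that $\Phi$ is a monomial. Let $h$ depend on $(a_g)_{g\in J}$, and integrate $h\Phi$ over $a_1,\dots,a_G$. The result is zero if $\Phi$ contains some $a_g$ with $g\notin J$. Otherwise it is a power of $A$ times a function of $A$ with the odd period $\prod_{g\in J}p_g\le k^{2|J|}\le2^{k/2}$. In both cases it lies in $\mathcal Q$ and takes the value $h(0)\Phi(0)$ at $A=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
For $k$ below a large constant, take two integer blocks $\sa(x),\sbb(x')$ of order $k$. For every pair $i,j$ add two bits and the equation $x_i+x'_j=2v_{ij}+v'_{ij}$. It forces $v_{ij}=x_ix'_j$, so $\sa\sbb$ equals a linear form $\scc(v)$. On the solutions every bit has degree at most one in $x$ and at most one in $x'$. Hence $\mu_a\otimes\mu_b$ gives (M2).

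For larger $k$ let $k'=\lceil4\log k\rceil<k$. Choose the following objects in order, with all blocks and multipliers on disjoint sets of bits.
\begin{enumerate}
\item Integer blocks $\sa,\sbb,\scc$ of order $2k$, and a power of two $N=2^{O(k)}$ that exceeds $|\sa\sbb-\scc|$ on all bit strings.
\item Integer blocks $\mathsf r_1,\mathsf r_2,\mathsf r_3$ of order $6k+\log N$. Put $\sA=\sa+N\mathsf r_1$, $\sB=\sbb+N\mathsf r_2$, $\sC=\scc+N\mathsf r_3$.
\item Distinct primes $p_1,\dots,p_G\in(k,k^2)$, with $G=O(k/\log k)$, whose product $\Pi=2^{O(k)}$ exceeds $|\sA\sB-\sC|$ on all bit strings. Let $\varepsilon_g\in[0,\Pi)$ be congruent to $1$ modulo $p_g$ and to $0$ modulo the other primes.
\item Multipliers $(\sa_g,\sbb_g,\scc_g)$ of order $k'$, for $g=1,\dots,G$.
\item Integer blocks $\mathsf q_1,\mathsf q_2,\mathsf q_3$ of an order $k''=O(k)$, where $k''\ge k$ and $2^{k''}$ bounds the moduli of the left-hand sides of \eqref{eq:crt} on all bit strings.
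\end{enumerate}
The equations are those of the $G$ small multipliers, together with
\begin{equation}\label{eq:crt}
\sA-\sum_g\varepsilon_g\sa_g=\Pi\mathsf q_1,\qquad
\sB-\sum_g\varepsilon_g\sbb_g=\Pi\mathsf q_2,\qquad
\sC-\sum_g\varepsilon_g\scc_g=\Pi\mathsf q_3 .
\end{equation}
On a solution every $p_g$ divides $\sA\sB-\sC$, so $\sA\sB=\sC$. Then $N$ divides $\sa\sbb-\scc$, which proves (M1).

To define $\mu_{a,b}$, take $(A,(a_g))$ according to $\tau_a$ and $(B,(b_g))$ according to $\tau_b$. Set $c=ab$, $C=AB$ and $c_g=a_gb_g$. Step 2 and \eqref{eq:crt} then determine integer values $r_i$ and $q_i$. They lie in the ranges of their blocks; in particular $|r_3|=|ar_2+br_1+Nr_1r_2|\le N2^{6k}$. Give each block and each small multiplier its own measure for these values, independently. The resulting measure is supported on solutions, and $\mu_{0,0}=\delta_0$.

Fix $a,b$ and $|S|\le k$. Let $J$ be the set of small multipliers in which $S$ has more than $k'$ bits, so that $|J|\le k/(4\log k)$. Integrating $x^S$ over the bits gives $h\Phi$, where $h$ is a function of $(a_g,b_g)_{g\in J}$ and $\Phi$ is the product of the moment polynomials of all the other components. The values $r_i,q_i$ have degree at most one in each of $A,B,a_g,b_g$, so $\Phi$ has degree at most $k$ in each of these variables. Two applications of Lemma~\ref{lem:crt} set all of them to zero.

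It follows that $\mu_{a,b}(x^S)=0$ if $S$ meets a small multiplier. Otherwise $\mu_{a,b}(x^S)$ is the product of the moment polynomials of the nine integer blocks, evaluated at
\[
a,\quad b,\quad ab,\quad -a/N,\quad -b/N,\quad -ab/N,\quad 0,\quad 0,\quad 0 .
\]
This proves (M2) and the bound on $|P_S|$.

Finally, the number $\Sigma(k)$ of bits and equations satisfies $\Sigma(k)\le G\,\Sigma(k')+O(k)$, so that $\Sigma(k)/k\le O(1)\cdot\Sigma(k')/k'$. The recursion has depth $O(\log^*k)$.
\end{proof}

\subsection{A gluing lemma}

We will use twice the fact that a function on $\NN^r$ which is a polynomial of degree at most $d$ in each variable separately is a polynomial. This follows from Lagrange interpolation.

\begin{lemma}\label{lem:glue}
Let $E_1,\dots,E_L$ be translation-invariant vector spaces of functions on $\ZZ^r$, let $\mathcal V\subseteq\ZZ^r$, and let $\Delta\ge1$. Suppose that for all $i,j$ there is $v\in\mathcal V$ such that $y\mapsto F(yv)$ is a polynomial of degree at most $\Delta$ for every $F\in E_i\cup E_j$. Then there are measures $(\nu_y)_{y\in\NN}$ such that $\nu_0=\delta_0$, each $\nu_y$ is supported on sums of $y$ elements of $\mathcal V$ (with repetition), and $y\mapsto\nu_y(F)$ is a polynomial of degree at most $L^{10}\Delta$ for every $F\in E_1\cup\dots\cup E_L$.
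\end{lemma}

\begin{proof}
For $L\le2$ take the unit mass at $yv$. For $L\ge3$ split the spaces into three groups, each of size at least $\lfloor L/3\rfloor\ge L/5$. By induction there is a family $\nu^{(i)}$ that works for the spaces outside group $i$, with degree at most $d=\lfloor(4L/5)^{10}\Delta\rfloor$. For $F$ in a space of group $i$, put
\[
h(y_1,y_2,y_3)=\big(\nu^{(1)}_{y_1}*\nu^{(2)}_{y_2}*\nu^{(3)}_{y_3}\big)(F).
\]
By translation invariance, for fixed $y_i$ this is a polynomial of degree at most $d$ in each of the other two variables.

Pair polynomials in $X_1,X_2,X_3$ linearly with $h$ through $\langle X_1^{y_1}X_2^{y_2}X_3^{y_3},h\rangle=h(y_1,y_2,y_3)$. Let $q=2d+1$ and
\[
\ell_1=X_2-X_3,\qquad \ell_2=X_3-X_1,\qquad \ell_3=X_1-X_2 .
\]
Multiplication by $\ell_i$ takes a finite difference with $y_i$ fixed. So every multiple of $\ell_i^q$ pairs to zero with $h$ when $F$ is in group $i$.

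Write $\ell_2^{2q}=(\ell_1+\ell_3)^{2q}=\ell_1^q\alpha+\ell_3^q\beta$ with forms $\alpha,\beta$ of degree $q$. Also expand
\[
X_3^y=(X_1+\ell_2)^y=\sum_{j<3q}\binom yjX_1^{y-j}\ell_2^j+\ell_2^{3q}\rho_y ,
\]
where $\rho_y$ is a form of degree $y-3q$, equal to zero if $y<3q$. We obtain a form of degree $y$ with two expressions:
\[
w_y:=X_3^y-\ell_1^q\ell_2^q\,\alpha\rho_y=\sum_{j<3q}\binom yjX_1^{y-j}\ell_2^j+\ell_2^q\ell_3^q\,\beta\rho_y .
\]
Define $\nu_y$ by replacing each monomial $X_1^{y_1}X_2^{y_2}X_3^{y_3}$ of $w_y$ by $\nu^{(1)}_{y_1}*\nu^{(2)}_{y_2}*\nu^{(3)}_{y_3}$. It has the required support, $\nu_0=\delta_0$, and $\nu_y(F)=\langle w_y,h\rangle$.

For groups 1 and 2 the first expression gives $\nu_y(F)=h(0,0,y)$, of degree at most $d$. For group 3 the second expression gives a fixed linear combination of the terms $\binom yjh(y-l,0,l)$ with $l\le j<3q$. Each term is a polynomial on all of $\NN$, since the binomial coefficient vanishes for $y<j$. The degree is at most $3q-1+d\le9d\le L^{10}\Delta$, because $9\,(4/5)^{10}<1$.
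\end{proof}

\subsection{The construction}

Let $T$ be a large even integer and set
\[
\ell=250T^3,\qquad k=T\ell,\qquad M=2^{\ell/2},\qquad D=T^2/2,\qquad \eta=M^{-D}=2^{-kT/4}.
\]

\paragraph{The curve}
Let $I=\{0,1,\dots,T-1\}\cup\{T,2T,\dots,(T-1)T\}$. This set has $2T-1$ elements and contains $D$. Consider the curve
\begin{equation}\label{eq:curve}
y_j(t)=(Mt-1)\,t^j\quad(j\in I),\qquad \sigma(t)=t^D .
\end{equation}
It passes through the point $(y,\sigma)=(0,\eta)$ at $t=1/M$. It satisfies the equations
\begin{align}
My_{j+1}&=y_0y_j+y_j &&(0\le j<T),\label{eq:baby}\\
y_0y_{j+T}&=y_Ty_j &&(j=T,2T,\dots,(T-2)T),\label{eq:giant}\\
y_0\sigma&=y_D .\label{eq:last}
\end{align}
The polynomial $\psi(\sigma)=(\sigma-\eta)(\sigma-1)$ is nonnegative on $\ZZ$. Since $\psi(t^D)$ has degree $T^2$ and vanishes at $1/M$, we can write
\[
\psi(t^D)=\gamma\,(Mt-1)+(Mt-1)^2\sum_{0\le i,j<T}\gamma_{ij}t^{i+jT}.
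\]
On division by $Mt-1$, neither the quotient nor the remainder has a larger sum of absolute coefficients than the dividend. Hence $|\gamma|,|\gamma_{ij}|\le4$. The quadratic
\[
Q(y,\sigma)=\psi(\sigma)-\gamma y_0-\sum_{0\le i,j<T}\gamma_{ij}\,y_i\,y_{jT}
\]
vanishes on the curve, and $Q(0,0)=\eta$.

Moreover, $Q\ge0$ at every real solution of \eqref{eq:baby}--\eqref{eq:last} with $\sigma\in\ZZ$. Indeed, if $y_0\ne0$, then the solution is the point of the curve with $t=(y_0+1)/M$, and $Q=0$. If $y_0=0$, then \eqref{eq:baby} gives $y_0=\dots=y_T=0$, and $Q=\psi(\sigma)\ge0$.

\paragraph{The encoding}
One multiplier of order $k$ for each product would cost a factor $T$ too many bits. We use a single \emph{main} multiplier $(\sa,\sbb,\scc)$ of order $k$, and $12T$ multipliers $(\sa_g,\sbb_g,\scc_g)$ of order $\ell$. The total number of bits is $n'=k\,2^{O(\log^*k)}$.

Let $\Omega=((16T)!)^2$. Let $\sA,\sB,\sC$ now denote the univariate polynomials of degree less than $12T$ with
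\[
\sA(g)=\sa_g/\Omega,\qquad \sB(g)=\sbb_g/\Omega,\qquad \sC(g)=\scc_g/\Omega^2\qquad(g=1,\dots,12T).
\]
Their coefficients are rational linear forms in the bits. List the elements of $\{0,T\}\times I$ as $(\alpha_i,\beta_i)$, $1\le i\le4T-2$. For $j\in I$ put $\sy_j=\sB(-i)$, where $(\alpha_i,\beta_i)=(0,j)$. The form $\sbb$ plays the role of $\sigma$. Impose the following homogeneous linear equations:
\begin{enumerate}
\item[(E1)] the equations of all the multipliers;
\item[(E2)] $\deg\sA<6T$, $\deg\sB<6T$, and $\sA(-i)=\sy_{\alpha_i}$, $\sB(-i)=\sy_{\beta_i}$ for all $i$;
\item[(E3)] equations \eqref{eq:baby} and \eqref{eq:giant} for $\sy$, with each product $\sy_{\alpha_i}\sy_{\beta_i}$ replaced by $\sC(-i)$;
\item[(E4)] $\sa=\sy_0$ and $\scc=\sy_D$.
\end{enumerate}
Under (E1) and (E2), the polynomials $\sC$ and $\sA\sB$ have degree less than $12T$ and agree at $12T$ points, so they are equal. Then (E3) and (E4) say exactly that $\sa=\sy_0$ and that $(\sy,\sbb)$ solves \eqref{eq:baby}--\eqref{eq:last}.

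After clearing denominators, the equations read $\mathsf L_1=\mathsf L_2=\dots=0$ with integer coefficients of size $2^{O(k)}$. Let $\Lambda$ be the maximum of $|Q(\sy,\sbb)|$ over all bit strings, and define
\[
\phi=Q(\sy,\sbb)+\Lambda\sum_i\mathsf L_i^2 .
\]
This is a quadratic polynomial on $\{0,1\}^{n'}$, and by the above
\begin{equation}\label{eq:phi}
0\le\phi\le2^{O(k)},\qquad \phi(0)=\eta .
\end{equation}

\begin{proposition}\label{prop:small}
If $u$ has degree at most $k$ and vanishes at all zeros of $\phi$ in $\{0,1\}^{n'}$, then $|u(0)|\le\eta\sum_S|u_S|$.
\end{proposition}

\begin{proof}
We construct measures on the zeros of $\phi$ whose moments are polynomials in the parameter $t$ of the curve, and then substitute $t=1/M$.

\emph{Measures on the inputs of the small multipliers.} For $J\subseteq\{1,\dots,12T\}$ of size $T$, let $E_J$ be the space of functions of $(a_g,b_g)_g\in\ZZ^{24T}$ that become polynomials of total degree at most $2k$ once the pairs with $g\in J$ are fixed. These spaces are translation-invariant, and there are at most $2^{12T}$ of them.

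Fix $j\in I$. For two such sets $J,J'$, let $A,B$ be the Lagrange interpolants that vanish on $J\cup J'$ and take the following values for $1\le i\le4T-2$: $A(-i)$ is $1$ if $\alpha_i=j$ and $0$ otherwise, and $B(-i)$ is $1$ if $\beta_i=j$ and $0$ otherwise. Their degrees are less than $6T$. Each Lagrange denominator is a product of distinct nonzero integers in $[-16T,16T]$, so it divides $\Omega$. Hence $v=(\Omega A(g),\Omega B(g))_g$ is an integer vector with entries of size $2^{O(T\log T)}$. It vanishes on $J\cup J'$, so $F(yv)$ has degree at most $2k$ in $y$ for all $F\in E_J\cup E_{J'}$.

Lemma~\ref{lem:glue}, applied to the set of these vectors, gives a family $\nu^{[j]}$. For $y\in\NN^I$ let $\nu_y$ be the convolution of the measures $\nu^{[j]}_{y_j}$, $j\in I$. Then $\nu_0=\delta_0$. For $F$ in any $E_J$, the integral $\nu_y(F)$ is a polynomial in $y$ of degree at most $2k\cdot2^{120T}$ in each variable. By linearity, every vector in the support of $\nu_y$ satisfies (E2) with $\sy=y$, and its entries are at most $2^{O(T\log T)}\max_jy_j$ in modulus.

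\emph{A polynomial in $t$.} Split a set $S$ of at most $k$ bits into its part $S_0$ in the main multiplier and its parts $S_g$ in the others. Let $F_S$ be the product over $g$ of the functions $(a_g,b_g)\mapsto\mu_{a_g,b_g}(x^{S_g})$. We extend each factor to $\ZZ^2$ by its moment polynomial if $|S_g|\le\ell$, and arbitrarily otherwise. Fewer than $T$ indices have $|S_g|>\ell$, so $F_S$ lies in some $E_J$. Reading $\nu_y(F_S)$ as a polynomial in $y$, define
\[
U(t)=\sum_Su_S\;\nu_{y(t)}(F_S)\;P_{S_0}\big(y_0(t),t^D\big).
\]
Its degree is at most $4kT^3\,2^{120T}+k(D+1)$, which is less than $K:=2^{122T}$ for large $T$.

Let $t\in\{1,\dots,K\}$. The integers $y_j(t)$ and $t^D$ are positive and at most $MK^{T^2}=2^{247T^3}$. So the vectors in the support of $\nu_{y(t)}$ have entries of modulus at most $2^\ell$, and all inputs lie in the ranges of their multipliers. Thus $U(t)$ is the integral of $u$ against a measure supported on solutions of (E1) and (E2) with $\sy=y(t)$, $\sa=y_0(t)$ and $\sbb=t^D$. These bit strings lie over the curve \eqref{eq:curve}, so they also satisfy (E3) and (E4), and they are zeros of $\phi$. Hence $U$ has $K$ zeros and is the zero polynomial.

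\emph{The substitution.} At $t=1/M$ we have $y(t)=0$ and $t^D=\eta$. Moreover $\nu_0(F_S)=F_S(0)$ is $1$ if $S=S_0$ and $0$ otherwise. So the polynomial
\[
U_0(\xi)=\sum_{S:\,S=S_0}u_S\,P_S(0,\xi)
\]
vanishes at $\xi=\eta$. It satisfies $U_0(0)=u(0)$, and $|U_0|\le\sum_S|u_S|$ on the unit disc by Proposition~\ref{prop:mult}. The maximum principle, applied to $U_0(\xi)(1-\eta\xi)/(\xi-\eta)$, gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that the lift of $\phi$ has level at most $k$, and take $u$ from Lemma~\ref{lem:fold}. By M\"obius inversion and \eqref{eq:phi},
\[
|u_S|\le\sum_{x:\ \operatorname{supp}x\subseteq S}|u(x)|\le m^k2^{O(k)} .
\]
Proposition~\ref{prop:small} gives $\sqrt\eta\le\eta\,2^{n'}m^k2^{O(k)}$. Taking logarithms and dividing by $k$, we obtain
\[
T/8\le\log m+2^{O(\log^*k)} .
\]
Since $k=250T^4$, this is false when $T$ is large and $\log m\le T/9$. In that range the lift has level greater than $k$.

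Let $C_1$ be a constant with $n'\le k\,2^{C_1\log^*k}$. Given $n$, take the largest even $T$ with $250T^4\,2^{C_1\log^*n}\le n$. Then $n'\le n$. For large $n$ we also have $T\ge9n^{1/5}\ge9\log m$ and $k\ge n/2^{1+C_1\log^*n}$. Adding $n-n'$ unused variables completes the proof.

(b) Replace each multiplier of order $r$ by three integer blocks $\sa,\sbb,\scc$ of order $2r$, subject to the single quadratic equation $\sa\sbb-\scc=0$. The measures $\mu_a\otimes\mu_b\otimes\mu_{ab}$ satisfy (M2) and the bound $|P_S|\le1$. The argument is unchanged, except that $\phi$ now has degree four and $n'=O(k)$. We may therefore choose $T$ with $k\ge c_0n$.
\end{proof}

\section{Matrix-valued functions}\label{sec:matrix}

With matrix coefficients the lower bound becomes much simpler, because the kernel of a matrix can encode polynomials of high degree. In this section $\varepsilon=m^{-2n}$, and $\iota$ is the indicator function of the point $\mathbf 1$.

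\begin{lemma}\label{lem:vector}
Let $p$ be a vector of $d$-local functions on $B_m^n$. Let $F_0,F_1$ be Hermitian matrix functions such that, at every point, $F_1\succeq0$, the kernel of $F_1$ is spanned by $p$, and $p^*F_0p=\iota+\varepsilon$. Then for large $\Lambda$ the function $F=F_0+\Lambda F_1$ is positive definite and $\lev(F)\ge n-d$.
\end{lemma}

\begin{proof}
At each of the finitely many points, $F_0$ is positive on the kernel of $F_1$. This gives positive definiteness for large $\Lambda$. Suppose that $F=G^*G$ with entries of $G$ in $V_k$, where $k+d<n$. The entries of $Gp$ lie in $V_{n-1}$, which is orthogonal to $z_1\cdots z_n$. Hence
\[
\sum_{z\in B_m^n}\bar z_1\cdots\bar z_n\,G(z)p(z)=0 .
\]
But $\|Gp\|^2=\iota+\varepsilon$. So the term $z=\mathbf 1$ has norm greater than $1$, while the other terms have total norm $(m^n-1)\sqrt\varepsilon<1$, a contradiction.
\end{proof}

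\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
(a) The upper bound is the argument of \cite{FSP,AFS} in block form. The proof of \cite[Theorem 4]{AFS} gives a chordal graph on $\ZZ_m^n$ with two properties: any two exponents that differ in at most two coordinates are adjacent, and every maximal clique has a translate in $\cM(\lfloor n/2\rfloor+1)$. Write $F=\sum_\gamma\hat F_\gamma z^\gamma$, and let $\mathbf Q$ be the matrix with blocks $\mathbf Q_{\alpha\beta}=m^{-n}\hat F_{\beta-\alpha}$. Then $F(z)=\sum_{\alpha,\beta}\bar z^\alpha\mathbf Q_{\alpha\beta}z^\beta$. Also $\mathbf Q\succeq0$, since it is unitarily equivalent to $m^{-n}\bigoplus_zF(z)$.

Replacing each vertex by a clique preserves chordality. A positive semidefinite matrix with a chordal sparsity pattern is a sum of positive semidefinite matrices supported on its maximal cliques \cite{AHMR}. So $F$ is a sum of terms $G^*G$, each with its exponents in one clique. Multiplying each $G$ by a suitable monomial puts its entries in $V_{\lfloor n/2\rfloor+1}$.

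For the lower bound let $d=\lceil n/2\rceil-1$, let $\sigma=|[z]|$, and let $p=(1,\sigma,\dots,\sigma^d)^T$. Define $F_1$ by
\[
v^*F_1v=\sum_{i=0}^{d-1}|v_{i+1}-\sigma v_i|^2 .
\]
The function $\iota+\varepsilon=\prod_{i=1}^n(1-\sigma/i)+\varepsilon$ has degree $n\le2d+2$ in $\sigma$. It therefore equals $\sum_{i=0}^d\sigma^{2i}q_i(\sigma)$ for real polynomials $q_i$ of degree at most two. Take $F_0=\operatorname{diag}(q_0(\sigma),\dots,q_d(\sigma))$. The entries of $F_0$ and $F_1$ are pairwise, and Lemma~\ref{lem:vector} gives level at least $n-d=\lfloor n/2\rfloor+1$.

(b) We apply Lemma~\ref{lem:vector} in the $n-1$ variables $w_i=\bar z_nz_i$, with $d=\lceil(n-1)/2\rceil$. Let $\mathcal P$ be the set of $\alpha\in\ZZ_m^{n-1}$ with at most $d$ nonzero entries, and let $p=(w^\alpha)_{\alpha\in\mathcal P}$. Define
\[
v^*F_1v=\sum_{\alpha,i:\ \alpha,\,\alpha+e_i\in\mathcal P}|v_{\alpha+e_i}-w_iv_\alpha|^2 ,
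\]
where $e_i$ is the $i$'th unit vector. These steps connect $\mathcal P$, so the kernel of $F_1$ is spanned by $p$. Every monomial in $w$ equals $\bar w^\alpha w^\beta$ for some $\alpha,\beta\in\mathcal P$, so $F_0$ can be chosen constant. The entries of $F$ are then combinations of $\bar z_nz_n$, $\bar z_nz_i$ and $\bar z_iz_n$. Setting $z_n=1$ in a certificate shows that $\lev(F)\ge n-1-d=\lfloor(n-1)/2\rfloor$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the level $\lfloor n/2\rfloor+1$ for pairwise functions can be lowered by at most a factor $O(\log m)$, and by at most a factor $2^{O(\log^*n)}$ when $m\le2^{n^{1/5}}$. For matrix-valued pairwise functions it cannot be lowered at all.

Two questions remain open. The first is whether scalar pairwise functions need level $cn$ for a constant $c$ independent of $m$. Multipliers of size $O(k)$ in Proposition~\ref{prop:mult} would imply this for $m\le2^{n^{1/5}}$. We also do not know, for any fixed $m\ge3$, whether the constant $1/2$ is correct for scalar functions. Our constants are not optimized, and Theorem~\ref{thm:height}(a) improves on the elementary bound $n/(2(m-1))$ only for $m>51$.

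The second question concerns scalar Hermitian forms. Our lifts are constant on the $m-1$ roots other than $1$, and for $m\ge4$ a Hermitian form cannot depend on a variable in this way. A much lower level may therefore suffice for them. By Theorem~\ref{thm:matrix}(b), a proof would have to use the fact that the coefficients are scalars.

\end{document}
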